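\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\PB}{\bar{\mathbb{P}}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Cov}{\operatorname{cov}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bet}{\bm{\eta}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\Sig}{\bm{\Sigma}}
\newcommand{\hSig}{\widehat{\bm{\Sigma}}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{\Large\textbf{A Second-Moment Proof of Bidirectional Asymptotics for Value Inference in Infinite-Horizon Settings}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In reinforcement learning, the value of a policy must often be inferred from $n$ recorded trajectories of length $T$. Shi, Zhang, Lu and Song proved that a studentized sieve estimator of the value is asymptotically normal when either $n$ or $T$ diverges, both for a fixed policy and, through their SAVE procedure, for a policy learned from the data. We give a short proof of both theorems. Their random matrix analysis is replaced by one elementary variance inequality, and the only limit theorem we cite is the martingale central limit theorem. The argument also removes the logarithm from the growth condition on the number $L$ of basis functions, which becomes $L=o(\sqrt{nT})$.
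\end{abstract}

\section{Introduction}
Reinforcement learning studies decisions that are made in sequence and affect the states in which later decisions are made. A policy is judged by its value, the expected discounted sum of its rewards. Before deploying a policy, one would like a confidence interval (CI) for this value. The available data may consist of many short trajectories or, as in mobile health, of a few long ones.

\citet{Shi2022}, hereafter SZLS, constructed a CI that is valid in both situations. They estimate the Q-function by the least-squares temporal difference method \citep{Bradtke1996} with a growing number $L$ of basis functions. Their Theorem 1 treats a fixed policy. Their Theorem 2 treats an estimated policy, using sequential weighting of the kind developed by \citet{Luedtke2016}. Both rest on their Lemma 3, a spectral norm bound for a random matrix $\hSig$. Its proof combines the matrix Bernstein inequality, the matrix Freedman inequality, a blocking inequality for $\beta$-mixing matrices in the style of \citet{Chen2015}, a truncation of each trajectory, and a covariance calculation with forward and backward transition densities.

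Later work has extended this theory. \citet{ChenQi2022} and \citet{Wang2023} studied when the underlying equation is well posed. \citet{Luo2025} constructed simultaneous confidence regions, and \citet{Lee2026} treated cyclic decision processes. \citet{Zhao2026} obtained error bounds for sparse additive models, again using matrix concentration. We know of no earlier proof of the two theorems that avoids matrix concentration.

The aim of this paper is to give such a proof. It rests on three observations. First, a bounded transition density turns geometric ergodicity into a variance inequality of the same form as for independent data, whatever the initial states are. Second, a sharp spectral norm bound is unnecessary. The matrix $\hSig$ has to be consistent, but it has to be accurate in only one nonrandom direction, and the variance inequality gives both. Third, because the initial states are arbitrary, the fixed-policy result applies conditionally to each block of SAVE, so no second martingale analysis is needed.

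Several ingredients are borrowed. Bounding a sieve matrix by its second moment in Frobenius norm is the method of \citet{Newey1997} for independent data. The special direction is the sieve Riesz representer, familiar from series inference \citep[see e.g.,][]{ChenLiaoSun2014}. The decay estimate behind our variance inequality is a form of the classical $\psi$-mixing property \citep[see][]{Bradley2005}. From SZLS we keep the smoothness argument for the Q-function, the positivity argument for $\E\hSig$, and the ordering of all transitions into one martingale. These steps are proved below, and no lemma of SZLS is invoked.

Section \ref{secsetup} describes the model, Section \ref{secoff} states the two theorems, and Section \ref{secdis} discusses the proof and its conditions. The appendices contain the facts we use about the bases and all the proofs.

\section{Value functions in infinite-horizon settings}\label{secsetup}
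A trajectory consists of states $X_t\in\mathbb{X}=[0,1]^d$, actions $A_t$ in a set $\mathcal{A}$ of size $m$, and rewards $Y_t$. Given $X_t$ and all earlier variables, $A_t$ is drawn from a behavior policy $b(\cdot|X_t)$. Let $\cH_t$ be generated by $(X_t,A_t)$ and $\{(X_j,A_j,Y_j)\}_{j<t}$. Given $\cH_t$, the state $X_{t+1}$ has density $q(\cdot|X_t,A_t)$ and the reward $Y_t$ has mean $r(X_t,A_t)$. These are the assumptions MA and CMIA of SZLS.

Fix $0\le\gamma<1$ and a probability distribution $\G$ on $\mathbb{X}$, possibly a point mass. For a stationary policy $\pi$, put
\[
Q(\pi;x,a)=\sum_{t\ge0}\gamma^t\E^{\pi}(Y_t|X_0=x,A_0=a),\qquad V(\pi;x)=\sum_a\pi(a|x)Q(\pi;x,a),
\]
where $\E^\pi$ means that later actions follow $\pi$. The target is $V(\pi;\G)=\int V(\pi;x)\G(dx)$. The Bellman equation
\begin{equation}\label{bellman}
Q(\pi;x,a)=r(x,a)+\gamma\int V(\pi;y)q(y|x,a)dy
\end{equation}
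shows that the temporal difference error $\eps_t=Y_t+\gamma V(\pi;X_{t+1})-Q(\pi;X_t,A_t)$ satisfies $\E(\eps_t|\cH_t)=0$. Its conditional variance is given by a function $\omega_\pi$:
\begin{equation}\label{condvar}
\E(\eps_t^2|\cH_t)=\omega_\pi(X_t,A_t),
\end{equation}
simultaneously for the policies under consideration. Equation \eqref{condvar} is automatic when $(Y_t,X_{t+1})$ is drawn from a fixed kernel given $(X_t,A_t)$, for instance when $Y_t$ is a function of $(X_t,A_t,X_{t+1})$. SZLS define $\omega_\pi$ at $t=0$ and use it as the variance at all times in their proof. We make this convention explicit because their theorem is false without some such convention (see Section \ref{secvar}).

\section{Off-policy evaluation}\label{secoff}
We observe $\{(X_{i,t},A_{i,t},Y_{i,t},X_{i,t+1}):1\le i\le n,\,0\le t<T\}$ from $n$ i.i.d.\ trajectories. Let $N=nT$. We write $(X,A,Y,X')$ for a generic transition and $\PN$ for the average over the $N$ observed transitions.

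\subsection{Inference under a fixed policy}
\subsubsection{Method}
Let $\Phi_L$ be a vector of $L$ tensor-product B-splines or wavelets, scaled as in SZLS (see Appendix \ref{secsieve}). Let $\bxi(x,a)$ and $\bm{U}_\pi(x)$ be the vectors in $\mathbb{R}^{mL}$ whose blocks, indexed by $a'\in\mathcal{A}$, are $\Phi_L(x)\mathbb{I}(a=a')$ and $\Phi_L(x)\pi(a'|x)$. Set
\[
\bxi=\bxi(X,A),\qquad \bet=\bxi-\gamma\bm{U}_\pi(X'),\qquad \bm{\ell}=\int\bm{U}_\pi(x)\G(dx).
\]
The estimators of SZLS are
\begin{gather*}
\hSig=\PN\bxi\bet^\top,\qquad \widehat{\bm{\beta}}=\hSig^{-1}\PN\bxi Y,\qquad \widehat\eps=Y-\bet^\top\widehat{\bm{\beta}},\\
\widehat V(\pi;\G)=\bm{\ell}^\top\widehat{\bm{\beta}},\qquad
\widehat\sigma^2(\pi;\G)=\bm{\ell}^\top\hSig^{-1}\big(\PN\widehat\eps^{\,2}\bxi\bxi^\top\big)\hSig^{-\top}\bm{\ell}.
\end{gather*}
Here and below, a statistic may be given any value on the event that it is undefined.

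\subsubsection{Theory}
Let $p_0$ be the largest integer strictly below $p$. The H\"older ball $\Lambda(p,c)$ consists of the functions whose derivatives of orders $0,\dots,p_0$ are bounded by $c$, and whose derivatives of order $p_0$ are $(p-p_0)$-H\"older with constant $c$. Let $\cP$ be the transition kernel of $\{X_t\}$ under $b$, and let $\bm{u}_\pi(x,a)=\int\bm{U}_\pi(y)q(y|x,a)dy$. The conditions are those of SZLS.

\smallskip
\noindent(A1.) For some $p,c>0$, all the functions $r(\cdot,a)$ and $q(y|\cdot,a)$ belong to $\Lambda(p,c)$.

\noindent(A2.) The kernel $\cP$ has a unique invariant distribution, with density $\mu$. Both $\mu$ and the density $\nu_0$ of $X_0$ are bounded above and below by positive constants.

\noindent(A3.) (i) For some constant $\bar c>0$ and all unit vectors $\bv\in\mathbb{R}^{mL}$,
\[
\frac1T\sum_{t=0}^{T-1}\E\big[\{\bv^\top\bxi(X_t,A_t)\}^2-\gamma^2\{\bv^\top\bm{u}_\pi(X_t,A_t)\}^2\big]\ge\bar c.
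\]
(ii) Unless $T$ is bounded, the chain is geometrically ergodic: $\|\cP^t(\cdot|x)-\mu\|_{TV}\le M(x)\rho^t$ for all $t\ge0$, where $0<\rho<1$ and $\int M(x)\mu(x)dx<\infty$.

\begin{theorem}[bidirectional asymptotics, fixed policy]\label{thm1}
Let A1--A3 hold, with $L=o(\sqrt N)$ and $L^{2p/d}\gg N$. For some constant $c_0\ge1$, let $\omega_\pi\ge c_0^{-1}$ and $\max_{t<T}|Y_t|\le c_0$ almost surely. If $n\to\infty$ or $T\to\infty$, then
\[
\sqrt N\,\widehat\sigma^{-1}(\pi;\G)\{\widehat V(\pi;\G)-V(\pi;\G)\}\stackrel{d}{\to}\mathcal{N}(0,1).
\]
\end{theorem}

This contains Theorem 1 of SZLS, which imposes the stronger conditions $L=o(\sqrt N/\log N)$ and $L^{2p/d}\gg N\{1+\|\int\Phi_Ld\G\|^{-2}\}$. The proof is outlined in Appendix \ref{secsketch} and given in Appendices \ref{secproof1}--\ref{secprooflem2}.

\subsection{Inference under an estimated policy}
\subsubsection{Method}
SAVE divides the trajectories into groups of size $n'$ and the time points into consecutive periods of length $T'$. This gives $K$ blocks of $N'=n'T'=N/K$ transitions each, ordered by period and then by group. Let $\widehat\pi_k$ be a policy learned from the first $k$ blocks, with values in a class $\Pi$, and let $\widehat\pi=\widehat\pi_K$. For $k<K$, let $\widehat V_k$ and $\widehat\sigma_k$ be $\widehat V(\widehat\pi_k;\G)$ and $\widehat\sigma(\widehat\pi_k;\G)$ computed from block $k+1$ alone. These are combined into
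\[
\widetilde V=\frac{\sum_{k=1}^{K-1}\widehat V_k/\widehat\sigma_k}{\sum_{k=1}^{K-1}1/\widehat\sigma_k},\qquad
\widetilde\sigma=\frac{K-1}{\sum_{k=1}^{K-1}1/\widehat\sigma_k}.
\]

\subsubsection{Theory}
\noindent(A3*.) Condition A3 holds for all $\pi\in\Pi$, with a common $\bar c$.

\noindent(A4.) For some policy $\pi^*$ and some $b_0>1/2$, we have $\E|V(\widehat\pi_k;\G)-V(\pi^*;\G)|=O\{(kN')^{-b_0}\}$, uniformly in $1\le k\le K$.

\begin{theorem}[bidirectional asymptotics, estimated policy]\label{thm2}
Let A1, A2, A3* and A4 hold. Let $L$, the rewards and every $\omega_\pi$, $\pi\in\Pi$, be as in Theorem \ref{thm1}. Suppose that $2\le K=O(1)$, and that $T'=T$ when $T$ is bounded. If $n\to\infty$ or $T\to\infty$, then for both $\theta=V(\widehat\pi;\G)$ and $\theta=V(\pi^*;\G)$,
\[
\sqrt{N(K-1)/K}\;\widetilde\sigma^{-1}(\widetilde V-\theta)\stackrel{d}{\to}\mathcal{N}(0,1).
\]
\end{theorem}

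This contains Theorem 2 of SZLS. As there, the learned policies need not converge, so the optimal policy need not be unique. The proof is in Appendix \ref{secproof2}.

\section{Discussion}\label{secdis}
\subsection{Comparison with the original proof}
Write $\Sig=\E\hSig$. SZLS prove that $\|\hSig-\Sig\|=O_p(\sqrt{L/N}\log N)$. We neither prove nor use this bound. We show only that $\|(\hSig-\Sig)^\top\bv\|=O_p(\sqrt{L/N})$ for each nonrandom unit vector $\bv$, and that $\|\hSig-\Sig\|=O_p(L/\sqrt N)$. Matrix concentration gives consistency for much larger $L$. However, the linearization in both proofs already requires $L=o(\sqrt N)$, so the two theorems never enter that range.

\subsection{More on the conditional variance}\label{secvar}
We use \eqref{condvar} only to obtain the law of large numbers \eqref{lln} below. That law is also a one-dimensional consequence of the statement $\|\PN\eps^2\bxi\bxi^\top-\E\PN\omega_\pi\bxi\bxi^\top\|=o_p(1)$, asserted in Step 3 of the original proof. Hence our proof of Theorem \ref{thm1} covers every reading of the model under which that step is valid. If \eqref{condvar} is assumed at $t=0$ only, the theorem remains true for bounded $T$ but can fail as $T\to\infty$. Both claims are verified in Appendix \ref{secextra}.

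\subsection{More on ergodicity}
SZLS remark that geometric ergodicity is needed only to make $\hSig$ stabilize. In our proofs it enters only through inequality \eqref{sum}. Appendix \ref{secextra} derives that inequality from A1 and A2 alone, so A3(ii) can be deleted from both theorems. We retain it in the main argument, where it gives a more elementary derivation.

\begin{thebibliography}{99}
\bibitem[Bradley(2005)]{Bradley2005} Bradley, R. C. (2005) Basic properties of strong mixing conditions. A survey and some open questions. \emph{Probab. Surv.}, \textbf{2}, 107--144.
\bibitem[Bradtke and Barto(1996)]{Bradtke1996} Bradtke, S. J. and Barto, A. G. (1996) Linear least-squares algorithms for temporal difference learning. \emph{Mach. Learn.}, \textbf{22}, 33--57.
\bibitem[Chen and Christensen(2015)]{Chen2015} Chen, X. and Christensen, T. M. (2015) Optimal uniform convergence rates and asymptotic normality for series estimators under weak dependence and weak conditions. \emph{J. Econometrics}, \textbf{188}, 447--465.
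\bibitem[Chen et~al.(2014)]{ChenLiaoSun2014} Chen, X., Liao, Z. and Sun, Y. (2014) Sieve inference on possibly misspecified semi-nonparametric time series models. \emph{J. Econometrics}, \textbf{178}, 639--658.
\bibitem[Chen and Qi(2022)]{ChenQi2022} Chen, X. and Qi, Z. (2022) On well-posedness and minimax optimal rates of nonparametric Q-function estimation in off-policy evaluation. arXiv:2201.06169.
\bibitem[Huang(1998)]{Huang1998} Huang, J. Z. (1998) Projection estimation in multiple regression with application to functional ANOVA models. \emph{Ann. Statist.}, \textbf{26}, 242--272.
\bibitem[Lee et~al.(2026)]{Lee2026} Lee, K., Sarteau, A. C. and Kosorok, M. R. (2026) Provable offline reinforcement learning for structured cyclic MDPs. arXiv:2602.11679.
\bibitem[Luedtke and van der Laan(2016)]{Luedtke2016} Luedtke, A. R. and van der Laan, M. J. (2016) Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. \emph{Ann. Statist.}, \textbf{44}, 713--742.
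\bibitem[Luo et~al.(2025)]{Luo2025} Luo, T., Fan, X. and Wu, W. (2025) Simultaneous statistical inference for off-policy evaluation in reinforcement learning. \emph{Adv. Neural Inf. Process. Syst.}, \textbf{38}.
\bibitem[McLeish(1974)]{McLeish1974} McLeish, D. L. (1974) Dependent central limit theorems and invariance principles. \emph{Ann. Probab.}, \textbf{2}, 620--628.
\bibitem[Shi et~al.(2022)]{Shi2022} Shi, C., Zhang, S., Lu, W. and Song, R. (2022) Statistical inference of the value function for reinforcement learning in infinite-horizon settings. \emph{J. R. Statist. Soc.} B, \textbf{84}, 765--793. arXiv:2001.04515.
\bibitem[Wang et~al.(2023)]{Wang2023} Wang, J., Qi, Z. and Wong, R. K. W. (2023) Projected state-action balancing weights for offline reinforcement learning. \emph{Ann. Statist.}, \textbf{51}. arXiv:2109.04640.
\bibitem[Zhao et~al.(2026)]{Zhao2026} Zhao, T., Shi, C., Qi, Z. and Wang, L. (2026) Sparse additive off-policy evaluation for reinforcement learning with potentially limited number of trajectories. arXiv:2608.22595.
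\end{thebibliography}

\appendix

\section{Some properties of the sieve bases}\label{secsieve}
The relation $x\preceq y$ means $x\le Cy$, where $C$ depends only on the constants in the assumptions. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. The bases enter only through the following standard facts.

\smallskip
\noindent(S1.) $\sup_x\|\Phi_L(x)\|^2\preceq L$, and $\int\{v^\top\Phi_L(x)\}^2dx\preceq\|v\|^2$ for all $v\in\mathbb{R}^L$. Moreover, $\iota^\top\Phi_L\equiv1$ for some vector $\iota$ with $\|\iota\|\preceq1$.

\noindent(S2.) For each $h\in\Lambda(p,c')$ there is $\beta\in\mathbb{R}^L$ with $\|h-\Phi_L^\top\beta\|_\infty\preceq c'L^{-p/d}$.
\smallskip

For splines with equally spaced knots, the basis functions are $\sqrt LB_j$, where $B_j\ge0$, $\sum_jB_j=1$ and $\int B_j\preceq1/L$. Then S1 follows from $\sum_jB_j^2\le1$ and $(\sum_jv_jB_j)^2\le\sum_jv_j^2B_j$, with $\iota=L^{-1/2}(1,\dots,1)^\top$. The wavelet basis is orthonormal, its span contains the constants, and it satisfies the first bound in S1 \citep[Sections 2.1 and 6]{Chen2015}. Property S2 is the classical approximation theorem for these bases (\citealp[Section 2.2]{Huang1998}; \citealp[Section 2.3]{Chen2015}). As in SZLS, the degree or regularity is taken large enough for S2 to hold. Any value above $\max(p,1)$ suffices.

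\section{Technical proofs}
Let $\PB f=\E\PN f$ and $\|f\|_N=(\PN f^2)^{1/2}$. A maximum without an index runs over the $N$ transitions. We write $\mu h=\int h(x)\mu(x)dx$ and $\cP h(x)=\int h(y)\cP(dy|x)$, and $\E_\mu$ denotes expectation over one transition with $X\sim\mu$. By passing to subsequences, we may assume that $T$ is bounded or $T\to\infty$, and that $K$ is constant.

\subsection{An outline of the proof of Theorem \ref{thm1}}\label{secsketch}
Up to scaling and a negligible bias, the estimation error equals $\widehat\bw^\top\PN\bxi\eps$, where $\widehat\bw$ is proportional to $\hSig^{-\top}\bm{\ell}$. The variance inequality places $\widehat\bw$ within $O_p(\sqrt{L/N})$ of a nonrandom unit vector $\bw$. Since $\|\PN\bxi\eps\|=O_p(\sqrt{L/N})$ as well, replacing $\widehat\bw$ by $\bw$ costs $O_p(L/N)=o_p(N^{-1/2})$. What remains is a scalar martingale. The standard error is an empirical $L^2$ norm, so the triangle inequality shows that it is consistent.

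\subsection{Proof of Theorem \ref{thm1}}\label{secproof1}
We first record some bounds. For a unit vector $\bv$ with blocks $v_a$, let $H_{\bv}(x)=\sum_a\{v_a^\top\Phi_L(x)\}^2$. By S1 and Jensen's inequality,
\begin{equation}\label{basic}
\|\bxi\|+\|\bet\|\preceq\sqrt L,\qquad
\{\bv^\top\bxi(x,a)\}^2\vee\{\bv^\top\bm{U}_\pi(x)\}^2\le H_{\bv}(x),\qquad \int H_{\bv}(x)dx\preceq1.
\end{equation}
By A1 we have $q\le c$. Thus every state after the first has density at most $c$, and
\begin{equation}\label{next}
\{\bv^\top\bm{u}_\pi(x,a)\}^2\le\int\{\bv^\top\bm{U}_\pi(y)\}^2q(y|x,a)dy\preceq1 .
\end{equation}

In the following two lemmas, the trajectories are independent and follow the model of Section \ref{secsetup}. They need not be identically distributed, and their initial distributions are arbitrary.

\begin{lemma}\label{lem1}
Assume A1, A3(ii) and the conditions on $\mu$ in A2. For every bounded vector-valued function $f$ of $(X,A,X')$, whatever its dimension,
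\[
\E\|\PN f-\PB f\|^2\preceq N^{-1}\big(\PB\|f\|^2+\E_\mu\|f\|^2\big).
\]
\end{lemma}

\begin{lemma}\label{lem2}
In the conditions of Theorem \ref{thm1}, replace A3(i) and the condition on $\nu_0$ by the following: for some constant $C_0$ and all unit vectors $\bv$,
\begin{equation}\label{design}
\PB(\bv^\top\bxi)^2\le C_0,\qquad \PB\big[(\bv^\top\bxi)^2-\gamma^2\{\bv^\top\bm{u}_\pi(X,A)\}^2\big]\ge\bar c/2.
\end{equation}
Then the conclusion of Theorem \ref{thm1} holds, and $\Pr\{\widehat\sigma(\pi;\G)\ge c_1\}\to1$ for some constant $c_1>0$. Both limits are uniform over the laws and policies that satisfy these conditions with the same constants.
\end{lemma}

In Theorem \ref{thm1}, all states have uniformly bounded densities. So \eqref{basic} gives the first part of \eqref{design}, and A3(i) gives the second. The theorem follows from Lemma \ref{lem2}. \hfill$\square$

\subsection{Proof of Lemma \ref{lem1}}
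Let $h$ be a bounded function on $\mathbb{X}$. Since $q\le c$ and $\mu$ is bounded below, $\|\cP h\|_\infty\preceq\mu|h|$. Hence $\|\cP^jh-\mu h\|_\infty\preceq\mu|h|$ for all $j\ge1$. If $T\to\infty$, A3(ii) also gives $\mu|\cP^jh-\mu h|\preceq\rho^j\|h\|_\infty$. Combining these bounds, we get for $j\ge2$ that
\[
\|\cP^jh-\mu h\|_\infty\preceq\mu|\cP^{j-2}(\cP h)-\mu(\cP h)|\preceq\rho^{j-2}\|\cP h\|_\infty\preceq\rho^{j-2}\mu|h|.
\]
Therefore, whether $T$ is bounded or not,
\begin{equation}\label{sum}
\Big\|\sum_{j=1}^k(\cP^jh-\mu h)\Big\|_\infty\preceq\mu|h|,\qquad k\le T.
\end{equation}

Variances add over coordinates and over independent trajectories, so it suffices to treat a scalar $f$ and one trajectory. Let $f_t=f(X_t,A_t,X_{t+1})$ and $h(x)=\sum_ab(a|x)\int f(x,a,y)q(y|x,a)dy$. Then $(\mu|h|)^2\le\E_\mu f^2$. For $j\ge1$, the conditional mean of $f_{t+1+j}$ given the path up to $X_{t+1}$ is $\cP^jh(X_{t+1})$. By \eqref{sum},
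\[
\Big|\sum_{j=1}^{T-t-2}\Cov(f_t,f_{t+1+j})\Big|
=\Big|\Cov\Big\{f_t,\sum_{j=1}^{T-t-2}(\cP^jh-\mu h)(X_{t+1})\Big\}\Big|
\preceq\E|f_t|\,\mu|h|\le\E f_t^2+\E_\mu f^2.
\]
The covariances at lags $0$ and $\pm1$ total at most $3\sum_t\E f_t^2$. Thus the variance of $\sum_tf_t$ is at most a constant times $\sum_t(\E f_t^2+\E_\mu f^2)$, as required. \hfill$\square$

\subsection{Proof of Lemma \ref{lem2}}\label{secprooflem2}
We allow the law and the policy to change with $N$. Convergence along every such sequence is equivalent to the stated uniformity. The arguments $(\pi;\G)$ are omitted.

\smallskip
\noindent\textit{Step 1: the matrix $\hSig$.} Let $\Sig=\PB\bxi\bet^\top$. By \eqref{next}, \eqref{design} and the Cauchy--Schwarz inequality, $\|\Sig\|\preceq1$. For a unit vector $\bv$, conditioning on $(X,A)$ and using $x^2-xy\ge(x^2-y^2)/2$ gives
\[
\|\Sig\bv\|\ge\bv^\top\Sig\bv=\PB\big[(\bv^\top\bxi)^2-\gamma(\bv^\top\bxi)\{\bv^\top\bm{u}_\pi(X,A)\}\big]\ge\bar c/4.
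\]
Let $\bv$ be nonrandom, and let $\psi$ be a scalar or vector function of $(X,A,X')$ with $\|\psi\|^2\preceq L$. Lemma \ref{lem1}, \eqref{basic} and \eqref{design} give
\begin{equation}\label{key}
\E\big\|(\PN-\PB)\{(\bv^\top\bxi)\psi\}\big\|^2\preceq L/N.
\end{equation}
With $\psi=\bet$, this says that $\E\|(\hSig-\Sig)^\top\bv\|^2\preceq L/N$. Summing over the $mL$ coordinate vectors gives $\E\|\hSig-\Sig\|_F^2\preceq L^2/N\to0$. So, with probability tending to one, $\hSig$ is invertible and $\|\hSig^{-1}\|\le8/\bar c$.

Define
\[
s=\|\Sig^{-\top}\bm{\ell}\|,\qquad \bw=\Sig^{-\top}\bm{\ell}/s,\qquad \widehat\bw=\hSig^{-\top}\bm{\ell}/s,\qquad g=\bw^\top\bxi,\qquad\widehat g=\widehat\bw^\top\bxi.
\]
By S1, $(\iota^\top,\dots,\iota^\top)\bm{\ell}=1$, and hence $1\preceq\|\bm{\ell}\|\preceq s$. The vector $\bw$ is a nonrandom unit vector. Therefore $\|g\|_N=O_p(1)$ by \eqref{design}, and \eqref{key} gives
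\begin{equation}\label{what}
\|\widehat\bw-\bw\|=\|\hSig^{-\top}(\hSig-\Sig)^\top\bw\|=O_p(\sqrt{L/N}).
\end{equation}

\noindent\textit{Step 2: linearization.} Both $|Q|$ and $|V|$ are at most $c/(1-\gamma)$, so $\eps$ and $\omega_\pi$ are uniformly bounded. Differentiating \eqref{bellman} under the integral sign shows that $Q(\pi;\cdot,a)\in\Lambda(p,c')$ with $c'=c+\gamma c^2/(1-\gamma)$. By S2, there is a vector $\bm{\beta}^*$ with
\[
\Delta:=\sup_{x,a}|Q(\pi;x,a)-\bxi(x,a)^\top\bm{\beta}^*|\preceq L^{-p/d}=o(N^{-1/2}).
\]
It follows that $|\bm{\ell}^\top\bm{\beta}^*-V|\le\Delta$, and that $Y-\bet^\top\bm{\beta}^*=\eps+\delta$ with $|\delta|\le2\Delta$. Thus $\widehat{\bm{\beta}}-\bm{\beta}^*=\hSig^{-1}\bm{\zeta}$, where $\bm{\zeta}=\PN\bxi(\eps+\delta)$.

List the transitions one trajectory after another, each in time order. The terms $\bxi\eps$ are then martingale differences, so $\E\|\PN\bxi\eps\|^2\preceq L/N$. Also, $\|\PN\bxi\delta\|\preceq\sqrt L\Delta$. Hence
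\begin{equation}\label{zeta}
\|\bm{\zeta}\|+\|\widehat{\bm{\beta}}-\bm{\beta}^*\|=O_p(\sqrt{L/N}).
\end{equation}
We now have
\begin{equation}\label{linear}
\frac{\widehat V-V}{s}=\widehat\bw^\top\bm{\zeta}+O(\Delta)
=\PN g\eps+\PN g\delta+(\widehat\bw-\bw)^\top\bm{\zeta}+O(\Delta)
=\PN g\eps+o_p(N^{-1/2}).
\end{equation}
The last equality holds because $|\PN g\delta|\le2\Delta\|g\|_N$, and because $(\widehat\bw-\bw)^\top\bm{\zeta}=O_p(L/N)$ by \eqref{what} and \eqref{zeta}.

\smallskip
\noindent\textit{Step 3: the martingale term.} Let $\tau^2=\PB g^2\omega_\pi$. By \eqref{design}, $\tau^2\ge\bar c/(2c_0)$. By \eqref{condvar}, the terms $g^2(\eps^2-\omega_\pi)$ are martingale differences, so their average has second moment $O(\PB g^4/N)=O(L/N)$. By \eqref{key} with $\bv=\bw$ and $\psi=g\omega_\pi$, so does $\PN g^2\omega_\pi-\tau^2$. Therefore
\begin{equation}\label{lln}
\PN g^2\eps^2=\tau^2+o_p(1).
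\end{equation}
We use the following case of Theorem 2.3 of \citet{McLeish1974}. If a martingale difference array $\{D_{N,j}\}$ satisfies $\max_j|D_{N,j}|\le a_N$ for constants $a_N\to0$, and $\sum_jD_{N,j}^2\to1$ in probability, then $\sum_jD_{N,j}\stackrel{d}{\to}\mathcal{N}(0,1)$. The differences $g\eps/(\tau\sqrt N)$ are uniformly $O(\sqrt{L/N})$, and \eqref{lln} gives the second condition. Hence
\begin{equation}\label{clt}
\sqrt N\,\tau^{-1}\PN g\eps\stackrel{d}{\to}\mathcal{N}(0,1).
\end{equation}

\noindent\textit{Step 4: the standard error.} By definition, $\widehat\sigma/s=\|\widehat g\,\widehat\eps\|_N$ and $\widehat\eps-\eps=\delta-\bet^\top(\widehat{\bm{\beta}}-\bm{\beta}^*)$. By \eqref{basic}, \eqref{what} and \eqref{zeta}, both $\max|\widehat g-g|$ and $\max|\widehat\eps-\eps|$ are $O_p(L/\sqrt N)=o_p(1)$. The triangle inequality gives
\[
\big|\widehat\sigma/s-\|g\eps\|_N\big|\le\max|\widehat g-g|\,\max|\widehat\eps|+\|g\|_N\max|\widehat\eps-\eps|=o_p(1).
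\]
By \eqref{lln}, $\widehat\sigma/(s\tau)\to1$ in probability. With \eqref{linear} and \eqref{clt}, this proves asymptotic normality. It also proves the lower bound on $\widehat\sigma$, since $1\preceq s\tau$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm2}}\label{secproof2}
Fix $1\le k<K$. Let $\mathcal{F}_k$ be generated by the first $k$ blocks, and let $t_0$ be the first time point of block $k+1$. For a trajectory $i$ in this block, $\mathcal{F}_k$ reveals its history up to $X_{i,t_0}$ if $t_0>0$, and nothing if $t_0=0$. The rest of $\mathcal{F}_k$ concerns other, independent trajectories. So, given $\mathcal{F}_k$, the policy $\widehat\pi_k$ is fixed and the block consists of $n'$ independent trajectories from the model of Section \ref{secsetup}. They start from $\nu_0$ or from the known states $X_{i,t_0}$.

\smallskip
\noindent\textit{Step 1: verifying \eqref{design}.} We show that this conditional law satisfies \eqref{design} with probability tending to one. If $T$ is bounded, then $t_0=0$ and $T'=T$, and the verification in Appendix \ref{secproof1} applies. Suppose that $T\to\infty$. Then $T'\ge T/K\to\infty$.

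For the upper bound, all states in the block have bounded conditional densities, except for the $X_{i,t_0}$ when $t_0>0$. By \eqref{basic}, these contribute at most $\|\bm{W}\|$, where $\bm{W}=\sum_i\Phi_L(X_{i,t_0})\Phi_L^\top(X_{i,t_0})/N'$ and the sum runs over the trajectories of the block. Unconditionally, the $X_{i,t_0}$ are independent with densities at most $c$. So $\|\E\bm{W}\|\preceq1/T'$ and $\E\|\bm{W}-\E\bm{W}\|_F^2\preceq L^2/N'$. Hence $\|\bm{W}\|\le1$ with probability tending to one.

For the lower bound, take $\pi\in\Pi$ and a unit vector $\bv$, and put
\[
F(x)=\sum_ab(a|x)\big[\{\bv^\top\bxi(x,a)\}^2-\gamma^2\{\bv^\top\bm{u}_\pi(x,a)\}^2\big].
\]
By \eqref{basic} and \eqref{next}, $-F\preceq1$ and $\int|F(x)|dx\preceq1$. By \eqref{sum}, uniformly in $x$, $\pi$, $\bv$ and $1\le j\le T$,
\[
\frac1j\sum_{t=0}^{j-1}\cP^tF(x)=\mu F+\frac{F(x)}{j}+O(1/j).
\]
Taking $j=T$ and integrating against $\nu_0$, we obtain $\mu F\ge\bar c-O(1/T)$ from A3*. Taking $j=T'$, we then see that the left-hand side is at least $\bar c-O(1/T')$ for every starting state $x$. This eventually exceeds $\bar c/2$.

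\smallskip
\noindent\textit{Step 2: combining the blocks.} Let $Z_k=\sqrt{N'}\{\widehat V_k-V(\widehat\pi_k;\G)\}/\widehat\sigma_k$. Since Lemma \ref{lem2} is uniform, it applies to the conditional laws above. It gives $\Pr(\widehat\sigma_k\ge c_1)\to1$ and, for each real $z$,
\[
\E\big|\E(e^{\mathrm{i}zZ_k}|\mathcal{F}_k)-e^{-z^2/2}\big|\to0.
\]
The variables $Z_1,\dots,Z_{k-1}$ are $\mathcal{F}_k$-measurable. Conditioning successively on $\mathcal{F}_{K-1},\dots,\mathcal{F}_1$ shows that $\E\exp(\mathrm{i}z\sum_kZ_k)\to e^{-(K-1)z^2/2}$. Finally, by the definitions of $\widetilde V$ and $\widetilde\sigma$,
\[
\sqrt{\frac{N(K-1)}{K}}\,\frac{\widetilde V-\theta}{\widetilde\sigma}
=\frac{1}{\sqrt{K-1}}\sum_{k=1}^{K-1}Z_k+\sqrt{\frac{N'}{K-1}}\sum_{k=1}^{K-1}\frac{V(\widehat\pi_k;\G)-\theta}{\widehat\sigma_k}.
\]
The first term converges to $\mathcal{N}(0,1)$. By A4, the second is $O_p(N^{1/2-b_0})=o_p(1)$ for either choice of $\theta$. \hfill$\square$

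\subsection{Proofs of the claims in Section \ref{secdis}}\label{secextra}
This section is not needed for Theorems \ref{thm1} and \ref{thm2}.

\smallskip
\noindent\textit{For bounded $T$, Theorem \ref{thm1} needs \eqref{condvar} only at $t=0$.} In Step 3, use $\tau^2=\PB g^2\eps^2$ instead. By independence of the trajectories, $\PN g^2\eps^2$ has variance $O(\PB g^4/n)=O(L/n)$, which gives \eqref{lln}. Every $X_t$ has density at most a constant times $\nu_0$. Hence $\bar c\le\PB g^2\preceq\E g^2(X_0,A_0)\le c_0T\tau^2$, and $\tau$ is bounded below. The rest of the proof is unchanged.

\smallskip
\noindent\textit{For $T\to\infty$, assuming \eqref{condvar} only at $t=0$ is not enough.} Take $n=m=d=1$, $\gamma=0$, i.i.d.\ uniform states and uniform $\G$. Let $Y_0$ be an independent symmetric random sign, and let $Y_t=0$ for $t\ge1$. Use orthonormal wavelets with $p=2$ and $L\asymp T^{1/3}$. Then A1--A3 and the growth conditions of SZLS hold, $Q=0$, and $\E(\eps_0^2|X_0,A_0)=1$. Here $\Sig$ is the identity, $s=1$ and $g\equiv1$, so \eqref{what} gives $\max|\widehat g-1|=o_p(1)$. With $\bxi_0=\bxi(X_0,A_0)$, we also have
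\[
\sum_{t=0}^{T-1}(\widehat\eps_t-Y_t)^2=\bxi_0^\top\hSig^{-1}\bxi_0/T=O_p(L/T).
\]
Thus $T\widehat V=Y_0+o_p(1)$ and $T\widehat\sigma^2=1+o_p(1)$. The studentized statistic equals $Y_0+o_p(1)$, which is not asymptotically normal.

\smallskip
\noindent\textit{Inequality \eqref{sum} holds without A3(ii).} We use the standard device of solving the Poisson equation. The operator $\cP$ has a bounded kernel with respect to $\mu$, so it is a compact contraction of $L^2(\mu)$. Both $\cP$ and its adjoint $\cP^*$ preserve the subspace $L_0^2$ of mean-zero functions. If $\phi\in L_0^2$ and $\cP^*\phi=\phi$, then $\phi$ is bounded, and $(1+\lambda\phi)\mu$ is an invariant probability density for small $\lambda$. By A2, $\phi=0$. The Fredholm alternative now shows that $I-\cP$ has a bounded inverse on $L_0^2$.

For bounded $h$, put $h_0=\cP h-\mu h$ and $h_1=(I-\cP)^{-1}h_0$. Then $\|h_1\|_{L^2(\mu)}\preceq\|h_0\|_\infty\preceq\mu|h|$. For $k\ge1$,
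\[
\sum_{j=1}^k(\cP^jh-\mu h)=h_0+\cP h_1-\cP^kh_1 .
\]
Since $\|\cP^kh_1\|_\infty\le\|\cP h_1\|_\infty\preceq\mu|h_1|\preceq\mu|h|$, this proves \eqref{sum}. \hfill$\square$

\end{document}
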